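# Tree Projections and Counting Problems: Polynomial-Time and Parallel Algorithms without a Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the tree projection framework, a constraint satisfaction problem (CSP) comes with *views*, which are explicitly listed relations containing projections of its solutions. If portions of the views can be arranged in a tree that covers all constraints, then the solutions can be counted by dynamic programming over that tree. However, finding such a tree projection is NP-hard. Satisfiability is known to be decidable without finding it, and Gottlob, Greco and Scarcello gave a fixed-parameter algorithm of the same kind for optimization.

This paper proves that exact counting does not require the tree either. We give a deterministic algorithm, polynomial in the total size of the instance and its views, that either computes the weighted number of solutions, for arbitrary rational weights on the constraints, or correctly reports that no tree projection exists. Under the promise that one exists, the problem is even in NC. The method also computes the cardinality of a relation from its projections, provided that the relation satisfies an unknown acyclic join dependency whose components lie inside those projections.

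These results cannot be obtained by approximating the decomposition. For every constant $k$, we show that it is NP-hard to distinguish instances with a tree projection from instances where every tree decomposition has a bag that needs more than $k$ views, even fractionally.

## 1 Introduction

### 1.1 Counting in Constraint Satisfaction Problems

A CSP instance consists of variables and constraints. Each constraint $C$ has a scope $S_C$ and lists the assignments on $S_C$ that it allows. Suppose that these assignments carry rational weights $f_C(\cdot)$. The *weighted counting problem* asks for

$$Z=\sum_{x\in \mathrm{Sol}}\ \prod_C f_C(x[S_C]),$$

where $\mathrm{Sol}$ is the set of solutions and $x[S_C]$ is the restriction of $x$ to $S_C$. Sizes of database joins and marginal probabilities in graphical models are computed in this way [1]. Counting also supports sampling, and direct access to the solution of a given rank.

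The problem is #P-hard. On acyclic instances it is solved in polynomial time by a bottom-up pass over a join tree, and structural decomposition methods extend this pass to instances that are close to acyclic.

### 1.2 Tree Projections and Promise-Free Algorithms

Tree projections [17, 32] are the common generalization of these methods. The instance is supplied with a set of views, and one looks for a tree decomposition in which every bag is contained in the scope of a view. Particular choices of views give treewidth and generalized hypertree width. In general the views are arbitrary: they may be materialized results of earlier computations, or relations that are small because of the data.

Deciding whether a tree projection exists is NP-complete [19]. For satisfiability this does not matter, because enforcing pairwise consistency on the views is correct whenever a tree projection exists [12, 21, 32]. The resulting algorithm is *promise-free*: it either gives a correct answer or proves that there is no tree projection. Gottlob, Greco and Scarcello [18] extended this approach to optimization. Their algorithm is fixed-parameter tractable in the number of weight functions. They also gave parallel algorithms, which take the tree projection as part of the input.

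To our knowledge, all previous polynomial bounds for counting in this framework rely on constructing a decomposition. This is possible for special families of views [3, 28] and for the subclass of greedy tree projections [22]. In the general case, one may spend time exponential in the size of the formula to find the tree [20]. Alternatively, one may branch recursively on views that are balanced separators, in the style of [14]. This takes time $N^{O(\log n)}$ on inputs of size $N$ with $n$ variables.

The difficulty is that a view containing a bag may also contain variables from distant parts of the tree, and we do not know which ones they are. Checking such a variable twice is harmless for satisfiability, whereas a count has to sum over it exactly once. If instead we fix entire views, these extra variables accumulate along the recursion.

### 1.3 Contributions

We show that the existence of a tree projection is enough.

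▷ We give a deterministic polynomial-time algorithm that either computes $Z$ or correctly reports that no tree projection exists (Theorem 4.8). There is no parameter and no bound on arities, and weights may be negative. As in [18], the views are part of the input.

▷ We show that, under the promise that a tree projection exists, $Z$ can be computed in polylogarithmic time with polynomially many processors (Theorem 5.1). The tree projection is not given.

▷ We prove both results from a weaker hypothesis, which may hold because of the data rather than the structure (Theorem 4.7). One consequence is that the answers to conjunctive queries with output variables can be counted in polynomial time, under the promise that a core and its frontiers are covered by a tree projection (Theorem 4.10).

▷ We prove that, unless P = NP, tree projections cannot be approximated within any constant number of views per bag, even by fractional covers (Theorem 4.11). In contrast, a bound on generalized or fractional hypertree width does allow a decomposition of bounded width to be found [3, 28].

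The algorithm replaces the search for a tree by linear algebra. Its main step computes the exact marginal distribution on any fixed number of views from the marginals on pairs of views, which stops the accumulation described above. The unknown tree is used only in the analysis, to show that certain linear systems determine the required quantities.

**Organization.** Section 2 fixes notation. Section 3 introduces the weaker hypothesis and its basic properties. Section 4 presents the counting algorithm, and Section 5 its parallel implementation. Related work is discussed in Section 6 and open questions in Section 7. The Appendix proves the hardness result.

## 2 Preliminaries

**Assignments and Relations.** Let $X$ be a set of $n\ge 1$ variables. An assignment is a set of pairs $v/a$, giving the value $a$ to the variable $v$. Its set of variables is $\mathrm{dom}(\cdot)$, and $x[W]$ is the restriction of $x$ to $W$. Two assignments are *compatible* if they agree on their common variables. For a relation $R$, that is, a set of assignments on $X$, we write

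$$R[W]=\{x[W]: x\in R\},\qquad R|s=\{x\in R: s\subseteq x\}.$$

**Views.** A *view system* is a family $\mathcal V$ of subsets of $X$ that covers $X$, with an explicitly listed relation $r_w$ on each view $w\in\mathcal V$. Its *join* is the set of assignments $x$ on $X$ with $x[w]\in r_w$ for all $w$. We write $\mathcal V^k$ for the family of unions of at most $k$ views, including $\emptyset$.

Consider a CSP instance in which every variable occurs in a constraint. As in [18, 21], a view system is *legal* for it if:

1. every scope $S_C$ is a view, called a *base view*, whose relation contains only assignments allowed by $C$; and
2. $r_w\supseteq \mathrm{Sol}[w]$ for every view $w$.

The join of a legal view system is $\mathrm{Sol}$. Legality is an assumption on the input throughout.

**Tree Projections.** A *$\mathcal V$-tree* is a rooted tree $T$ whose nodes $i$ carry a *bag* $B_i\subseteq X$ and a view $w_i\supseteq B_i$. For each variable, the nodes whose bags contain it must form a nonempty connected subtree. By contracting edges between nested bags, we always assume that $T$ has at most $n$ nodes.

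The instance has a *tree projection* if some $\mathcal V$-tree has every scope $S_C$ inside a bag. This is equivalent to the usual definition by an acyclic hypergraph lying between the constraints and the views.

## 3 Lossless Trees and Basic Results

### 3.1 Formal Framework

The algorithm works on the view system alone, under the following hypothesis.

**Definition 3.1.** A $\mathcal V$-tree is *lossless* for a view system with join $R$ if $R$ contains every assignment $x$ on $X$ such that

$$x[B_i\cap u]\in r_u[B_i\cap u]\quad\text{for all nodes } i \text{ and all views } u. \tag{1}$$

**Example 3.2.** A tree projection is lossless for every legal view system. Indeed, each base view lies in a bag, so (1) forces all constraints to hold.

For a second example, let $R$ be any relation that equals the join of its projections on the bags of some $\mathcal V$-tree, and put $r_w=R[w]$. The join of these views is $R$, and the tree is lossless. Here the hypergraph of the views may be arbitrarily cyclic. ◁

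A relation $R$ on $X$ is *defined by* $\mathcal V$ if it is the join of the projections $R[w]$, $w\in\mathcal V$. It is *decomposable* if it is the join of the projections $R[B_i]$ for some $\mathcal V$-tree. The join of a view system is always defined by $\mathcal V$, and it is decomposable if there is a lossless tree.

Until Section 4.4, $R$ is a nonempty relation defined by $\mathcal V$, and the weights are positive integers $\lambda_v(a)$ attached to single variables. Put $\lambda(x)=\prod_{v/a\in x}\lambda_v(a)$. For a partial assignment $s$, and a function $h$ from $R$ to a commutative ring, define

$$\langle h\rangle_s=\sum_{x\in R|s}\lambda(x)h(x),\qquad m(s)=\langle 1\rangle_s,\qquad Z(R)=m(\emptyset).$$

We call $m(s)$ the *mass* of $s$. Probabilities refer to the distribution $\lambda(x)/Z(R)$ on $R$. The *summary* of $R$ is the list of all tuples $t\in R[W]$, for $W\in\mathcal V^2$, with their masses.

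### 3.2 Blocks and Factors

**Definition 3.3.** A set $A\subseteq X$ is a *$W$-set* if, whenever $x,y\in R$ agree on $W$, the *hybrid* $x[A]\cup y[X\setminus A]$ belongs to $R$. For such a set and $t\in R[W]$, the relation $R_t^A=(R|t)[A]$ is called a *factor*. It inherits the weights of $R$ and the views $u\cap A$, $u\in\mathcal V$.

In database terms, $R$ satisfies the multivalued dependency $W\twoheadrightarrow A$ [16]. Equivalently, $R|t=R_t^A\times R_t^{X\setminus A}$ for every $t\in R[W]$.

**Lemma 3.4.**

(a) *The $W$-sets are closed under complement and intersection. They include all subsets of $W$, and they are $W'$-sets for every $W'\supseteq W$.*

(b) *Let $A$ be an $S$-set, $S\subseteq W$, and $t\in R[W]$. Then $R_t^A=R_{t[S]}^A\,|\,t[A\cap W]$.*

(c) *Every factor is defined by its views, and it is decomposable if $R$ is.*

(d) *Let $A$ be an $S$-set and $s\in R[S]$. If $h$ depends only on $A\cup S$, and $h'$ only on $(X\setminus A)\cup S$, then*

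$$m(s)\,\langle hh'\rangle_s=\langle h\rangle_s\,\langle h'\rangle_s. \tag{2}$$

*Proof.* (a) For the intersection of $A$ and $A'$, form the hybrid of $x$ and $y$ along $A$, and then the hybrid of the result and $y$ along $A'$. The other assertions are immediate.

(b) The inclusion from left to right is clear. Conversely, let $x\in R|t[S]$ agree with $t$ on $A\cap W$, and take $y\in R|t$. Their hybrid lies in $R|t$ and equals $x$ on $A$.

(c) Let $\mathcal B$ be a family covering $X$ such that $R$ is the join of the $R[B]$, $B\in\mathcal B$. Let $z$ be an assignment on $A$ with $z[B\cap A]\in R_t^A[B\cap A]$ for all $B\in\mathcal B$, and take $y\in R|t$. On each $B$, the assignment $z\cup y[X\setminus A]$ agrees with a member of $R|t$. It therefore lies in $R$ and extends $t$, so $z\in R_t^A$. Apply this to the views and to the bags.

(d) The relation $R|s$ is the product of its two factors, and $\lambda$ is multiplicative. ∎

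By (a), the minimal nonempty $W$-sets partition $X$. We call them *$W$-blocks*. Given $t\in R[W]$, the blocks are mutually independent, and each has the distribution of its factor.

**Lemma 3.5.** *The $W$-blocks can be computed in polynomial time from the projections $R[W\cup u]$, $u\in\mathcal V$.*

*Proof.* Since $R$ is defined by $\mathcal V$, a set $A$ is a $W$-set if and only if each $R[W\cup u]$ is closed under hybrids, along $A$, of tuples that agree on $W$.

Let $a\neq a'$ be two such tuples, and let $\Delta$ be the set of variables on which they differ. Call the pair *reducible* if $\Delta$ has a partition into nonempty sets $\Delta_1,\Delta_2$ such that changing $a$ into $a'$ on either set alone gives a tuple of $R[W\cup u]$. This can be tested by inspecting the tuples of that relation.

We claim that $A$ is a $W$-set if and only if it cuts the set $\Delta$ of no irreducible pair. Necessity is clear. For sufficiency, we prove by induction on $|\Delta|$ that $a'[A]\cup a[X\setminus A]\in R[W\cup u]$. If $A$ does not cut $\Delta$, this tuple is $a$ or $a'$.

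Otherwise the pair is reducible. Name the parts so that $\Delta\setminus A\not\subseteq\Delta_1$, and let $c$ be $a$ changed on $\Delta_1$. The tuples $c$ and $a'$ differ only on $\Delta_2$, so by induction $c'=a'[A]\cup c[X\setminus A]$ is in the relation. The tuples $a$ and $c'$ differ on $(\Delta\cap A)\cup(\Delta_1\setminus A)$, a proper subset of $\Delta$. A second use of the induction hypothesis gives the required tuple.

Thus the blocks are the connected components of the hypergraph on $X$ formed by the difference sets of irreducible pairs. ∎

### 3.3 Properties of the Unknown Tree

Fix a $\mathcal V$-tree $T$. For a node $i$, let $A_i$ be the set of variables occurring only in the subtree rooted at $i$. Let $S_i$ be the intersection of $B_i$ with the bag of the parent of $i$. At the root, $A_i=X$ and $S_i=\emptyset$. The set $A_i$ is the disjoint union of $A_i\cap B_i$ and the sets $A_j$ of the children $j$ of $i$.

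**Lemma 3.6.** *If $R$ is the join of its projections on the bags of $T$, then $A_i$ is an $S_i$-set for every node $i$.*

*Proof.* Let $x,y\in R$ agree on $S_i$. Their hybrid equals $x$ on every bag in the subtree of $i$, and it equals $y$ on every other bag. ∎

We also need a standard way of balancing a tree (cf. [8]). A *fragment* is a nonempty connected set $F$ of nodes with at most two neighbors outside $F$. Let $W(F)\in\mathcal V^2$ be the union of the views $w_i$ at these neighbors.

**Lemma 3.7.** *Every fragment $F$ can be assigned a pivot $c\in F$ such that the components of $F-c$ are fragments, and the height $\mathrm{ht}(F)$ of the resulting recursion, counted in levels, is at most $2\lfloor\log_2|F|\rfloor+2$.*

*Proof.* Let $c_0$ be a centroid of $F$. If $F$ has at most one neighbor, take $c=c_0$. Otherwise take the node closest to $c_0$ on the path through $F$ between the two neighbors. Each component is adjacent to $c$ and to at most one old neighbor.

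A component avoiding $c_0$ has at most $|F|/2$ nodes. A component containing $c_0$ has $c$ as its only neighbor, so it is halved at the next level. ∎

## 4 Counting in the Tree Projection Setting

Call a procedure *safe* if it returns either the correct answer or `FAIL`, and never returns `FAIL` when $R$ is decomposable. We first give safe procedures that enlarge a summary and that recover masses from probabilities. We then combine them in a dynamic program over blocks.

### 4.1 Masses of Short Assignments

The next lemma is the main technical step.

**Lemma 4.1.** *Given the summary of $R$ and an assignment $\alpha$ on $\ell$ variables, the mass $m(\alpha)$ can be computed safely in time $3^\ell$ times a polynomial in the input size.*

For $\beta\subseteq\alpha$ and a view $w$, consider the conditional probability

$$f^*_{\beta,w}(t)=m(t\cup\beta)/m(t),\qquad t\in R[w],$$

where an incompatible union has mass zero. We do not try to determine this function. Instead we compute an affine space that contains it. We then show that, along the unknown tree, the remaining uncertainty averages to zero on each bag.

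*Proof.* Assume $\alpha\ne\emptyset$. To keep the numbers small, we work modulo a prime $p$ that divides none of the masses $m(t)$, for $t\in R[w]$ and $w\in\mathcal V$. Then $f^*_{\beta,w}$ is well defined over $\mathbb F_p$. The choice of primes is discussed at the end.

Functions on $R[w]$ are also regarded as functions on $R$, and $1_\beta$ is the indicator of $\beta\subseteq x$. Write $h\equiv_Y h'$ if $\langle h\rangle_y=\langle h'\rangle_y$ for all $y\in R[Y]$. By summation, this implies $h\equiv_{Y'}h'$ for every $Y'\subseteq Y$.

*The spaces.* Let $D=D(\beta,w)$ be the smallest $w$-set containing $\mathrm{dom}(\beta)$. Call $f:R[w]\to\mathbb F_p$ *$\beta$-local* if $f(t)=f(t')$ whenever $R_t^D=R_{t'}^D$. We shall use the following property.

> (L) If $f$ is $\beta$-local, $S\subseteq w$, and $A$ is an $S$-set containing $\mathrm{dom}(\beta)$, then $f$ depends only on $A\cup S$.

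Indeed, $D\subseteq A$, and by Lemma 3.4(b), tuples $t,t'$ that agree on $w\cap(A\cup S)$ have $R_t^A=R_{t'}^A$.

For nonempty $\beta\subseteq\alpha$, in order of increasing size, define affine spaces $Q(\beta,w)\subseteq P(\beta,w)$ as follows. The space $P(\beta,w)$ consists of the $\beta$-local functions $f$ on $R[w]$ that satisfy two conditions.

(i) If $\mathrm{dom}(\beta)\subseteq w$, then $f=1_\beta$.

(ii) For every partition of $\beta$ into nonempty parts $\beta_1,\beta_2$ with $D(\beta_1,w)\cap D(\beta_2,w)=\emptyset$, the function $f$ lies in the affine hull of
$$\{f_1f_2:\ f_1\in Q(\beta_1,w),\ f_2\in Q(\beta_2,w)\}.$$

The space $Q(\beta,w)$ consists of the $f\in P(\beta,w)$ that satisfy a third condition.

(iii) For every view $u$, there is $g\in P(\beta,u)$ with $f\equiv_Y g$, where $Y=w\setminus D(\beta,u)$.

*Computation.* The sets $D$ are given by Lemma 3.5. By Lemma 3.4(c), the equality $R_t^D=R_{t'}^D$ can be tested by comparing projections on the sets $u\cap D$. These are read from the summary.

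The hull in (ii) is generated by the pairwise products of affine generators of the two spaces. Condition (iii) is linear with known coefficients, because $\langle g\rangle_y=\sum_{t\in R[u]}g(t)m(t\cup y)$ involves only the views $u$ and $w$. There are at most $3^\ell$ pairs $(\beta_1,\beta_2)$, so Gaussian elimination computes all spaces within the stated bound.

*Soundness.* We show by induction on $|\beta|$ that $f^*_{\beta,w}\in Q(\beta,w)$. This does not use decomposability.

The value $f^*_{\beta,w}(t)$ is the probability of $\beta$ in $R_t^D$, so the function is local. Condition (i) is clear. For (ii), equation (2) gives $f^*_{\beta,w}=f^*_{\beta_1,w}f^*_{\beta_2,w}$. Hence $f^*_{\beta,w}\in P(\beta,w)$ for all $w$.

For (iii), take $g=f^*_{\beta,u}$. Since $Y$ is disjoint from $D(\beta,u)$, equation (2) gives

$$\langle g\rangle_y=\sum_{t\in R[u]}\frac{m(t\cup\beta)\,m(t\cup y)}{m(t)}=\sum_{t\in R[u]}m(t\cup\beta\cup y)=m(\beta\cup y).$$

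This equals $\langle f^*_{\beta,w}\rangle_y$, because $Y\subseteq w$.

Say that $p$ *succeeds* if, for some view $w$, the value $\langle f\rangle_\emptyset$ is the same for all $f\in Q(\alpha,w)$. By soundness, that value is then $m(\alpha)$ modulo $p$.

*Completeness.* Suppose that $R$ is decomposable with tree $T$. Suppose also that $p$ divides no mass of a tuple in any $R[B_i]$ or $R[S_i]$. We show that $p$ succeeds.

The *pieces at* a node $i$ are of two kinds. The *child pieces* are the nonempty assignments $\alpha[A_j]$, for children $j$ of $i$. The other pieces are the single pairs of $\alpha[A_i\cap B_i]$. Together they partition $\alpha[A_i]$.

**Claim.** *Let $\beta$ be a nonempty union of pieces at $i$. Then $f\equiv_{B_i}1_\beta$ for all $f\in Q(\beta,w_i)$. Unless $\beta$ is a single child piece, this holds for all $f\in P(\beta,w_i)$.*

We use induction on $|\beta|$. For each size we first prove the assertion about $P$, at all nodes.

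If $\beta$ is a single pair on a variable of $B_i$, it follows from (i). Otherwise $\beta$ has at least two pieces. Let $\beta_1$ be one of them, and let $\beta_2=\beta\setminus\beta_1$. Put $A=A_j$ if $\beta_1$ is the piece of a child $j$, and $A=\mathrm{dom}(\beta_1)$ otherwise.

The set $A$ is a $B_i$-set that contains $\mathrm{dom}(\beta_1)$ and avoids $\mathrm{dom}(\beta_2)$. So (ii) applies to this partition at $w_i$. Take $f_1\in Q(\beta_1,w_i)$ and $f_2\in Q(\beta_2,w_i)$. By (L), they depend only on $A\cup B_i$ and on $(X\setminus A)\cup B_i$, respectively. For $s\in R[B_i]$, equation (2) and the induction hypothesis give

$$m(s)\langle f_1f_2\rangle_s=\langle f_1\rangle_s\langle f_2\rangle_s=\langle 1_{\beta_1}\rangle_s\langle 1_{\beta_2}\rangle_s=m(s)\langle 1_\beta\rangle_s .$$

Dividing by $m(s)$, we get $f_1f_2\equiv_{B_i}1_\beta$. This property passes to the affine hull, and hence to $P(\beta,w_i)$.

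It remains to treat $f\in Q(\beta,w_i)$ when $\beta=\alpha[A_j]$ is a child piece. Let $d$ be the deepest node in the subtree of $j$ with $\alpha[A_d]=\beta$. At $d$, the assignment $\beta$ is a union of pieces and is not a single child piece. So the assertion about $P(\beta,w_d)$ is available.

We have $D(\beta,w_d)\subseteq A_d$, and $A_d$ is disjoint from $B_i$. Therefore (iii), with $u=w_d$, provides $g\in P(\beta,w_d)$ with $f\equiv_{B_i}g$.

Put $h=g-1_\beta$. Then $h\equiv_{B_d}0$, and so $h\equiv_{S_d}0$. By (L), $h$ depends only on $A_d\cup S_d$. For $y\in R[B_i]$, the function $1_y$ depends only on $X\setminus A_d$. Hence, for every $s\in R[S_d]$,

$$m(s)\langle h1_y\rangle_s=\langle h\rangle_s\langle 1_y\rangle_s=0.$$

Dividing by $m(s)$ and summing over $s$ gives $\langle h\rangle_y=0$. Thus $f\equiv_{B_i}g\equiv_{B_i}1_\beta$, which proves the Claim.

At the root $i$, the Claim applies to $\beta=\alpha$. It gives $\langle f\rangle_\emptyset=m(\alpha)$ for every $f\in Q(\alpha,w_i)$, so $p$ succeeds.

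*Choice of primes.* Let $N=\max_w|R[w]|$, and let $b$ be the bit length of $Z(R)$. The argument required $p$ not to divide at most $(|\mathcal V|+2n)N$ positive masses. Each has fewer than $b$ prime divisors.

Try the first $b(|\mathcal V|+2n)N+b$ primes, skipping those that divide the mass of a view tuple. If $R$ is decomposable, at least $b$ of them succeed. Whenever $b$ primes succeed, Chinese remaindering recovers $m(\alpha)$, since $0\le m(\alpha)<2^b$. Otherwise return `FAIL`. ∎

### 4.2 Enlarging and Normalizing Marginals

A tuple on several views may involve almost all variables, so Lemma 4.1 does not apply to it directly. However, its indicator is a linear combination of indicators of short assignments.

**Lemma 4.2.** *Given the summary of $R$ and the list $R[W]$, for an arbitrary $W\subseteq X$, the masses of all tuples of $R[W]$ can be computed safely in polynomial time.*

*Proof.* Order the variables of $W$ and arrange $R[W]$ in a trie. At every internal node, call one edge to a child with the most leaves *heavy*, and call the other edges *light* [33]. For $t\in R[W]$, let $\alpha_t\subseteq t$ consist of the pairs on the light edges of its path. A light edge at least halves the number of leaves, so $|\alpha_t|\le\log_2|R[W]|$. Lemma 4.1 therefore computes all $m(\alpha_t)$ in polynomial time.

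Order the leaves from left to right, with heavy children first. Suppose that $t'\neq t$ and $\alpha_t\subseteq t'$. Where the two paths separate, $t$ must take the heavy edge. Hence $t'$ comes after $t$. The equations

$$m(\alpha_t)=\sum_{t'\in R[W],\ t'\supseteq\alpha_t}m(t'),\qquad t\in R[W],$$

thus form a triangular system with unit diagonal. Solving it gives the masses. ∎

**Example 4.3.** Let $R[W]$ consist of the zero vector and the unit vectors, with the edges of value 0 chosen as heavy where there is a choice. The zero vector is identified only by fixing all of $W$. The lemma computes its mass as $Z(R)-\sum_{v\in W}m(\{v/1\})$. ◁

Conditioning yields probabilities in a factor, whereas the dynamic program needs masses. The next lemma supplies the missing constant.

**Lemma 4.4.** *Given the weights and the probabilities of all tuples of $R[W]$, $W\in\mathcal V^2$, as fractions, $Z(R)$ can be computed safely in polynomial time.*

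*Proof.* Let $H$ denote entropy, with natural logarithms. Since $\Pr(x)=\lambda(x)/Z(R)$,

$$\ln Z(R)=H(X)+\sum_{v,a}\Pr(v/a)\ln\lambda_v(a). \tag{3}$$

For every view $w$, independence of the $w$-blocks $K$ gives $H(X)=H(w)+\sum_K H(K\mid w)$.

Introduce an unknown $g(w,K)$ for every view $w$ and every $w$-block $K$. For every pair of distinct views, introduce an unknown $g(\{w,u\},L)$ for each nonempty intersection $L$ of a $w$-block and a $u$-block. Consider the equations

$$g(w,\{v\})=0\quad(v\in w),\qquad\quad g(w,K)-\sum_{L\subseteq K}g(\{w,u\},L)=H(K\cap u\mid w). \tag{4}$$

The right-hand sides are determined by the given probabilities.

The values $g(w,K)=H(K\mid w)$ and $g(\{w,u\},L)=H(L\mid w\cup u)$ solve (4). Indeed, given $w$, the block $K$ is independent of $u\setminus K$. Hence

$$H(K\mid w)=H(K\cap u\mid w)+H(K\mid w\cup u).$$

The last term is the sum of the $H(L\mid w\cup u)$ over $L\subseteq K$, because these $L$ are disjoint $(w\cup u)$-sets.

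The procedure looks for a view $w$ such that $\sum_K g(w,K)$ is a rational linear combination of the left-hand sides of (4). It returns `FAIL` if there is none. Otherwise it finds such a combination. The coefficients have polynomial bit length, as the matrix has entries $0,\pm1$.

By (3), this expresses $\ln Z(R)$ as an explicit rational combination of logarithms of integers. Let $b$ be the bit length of $\prod_v\sum_a\lambda_v(a)$, so that $Z(R)<2^b$. Evaluate the expression to within $2^{-b-3}$, exponentiate to within $1/8$, and round. The result is the integer $Z(R)$.

Suppose that $R$ is decomposable. To show that the procedure does not fail, take any solution $g$ of the homogeneous version of (4). For a $w$-set $A$, put $G_w(A)=\sum_{K\subseteq A}g(w,K)$. This function is additive and vanishes on subsets of $w$. If $A$ is both a $w$-set and a $u$-set, then

$$G_w(A)=\sum_{L\subseteq A}g(\{w,u\},L)=G_u(A).$$

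For a child $j$ of $i$, the set $A_j$ is both a $w_i$-set and a $w_j$-set, by Lemma 3.6. Summing over the children,

$$G_{w_i}(A_i)=\sum_j G_{w_i}(A_j)=\sum_j G_{w_j}(A_j).$$

By induction from the leaves, all these values are zero. So, for the view $w$ at the root, $\sum_Kg(w,K)$ vanishes on the kernel of the system. It therefore lies in the row space. ∎

### 4.3 Algorithm `Compute-Count`

A *position* is a pair $(W,C)$, where $W\in\mathcal V^2$ and $C$ is a $W$-block. It is *solved* once the summaries of all factors $R_t^C$, $t\in R[W]$, are stored.

A position $(W,C)$ is *ready* if there is a view $w$ with the following property. For $W'=W\cup w$, every $W'$-block $K\subseteq C$ is contained in the block $C''$ of a solved position $(W'',C'')$ with $W''\subseteq W'$. We do not require $C''\subseteq C$. This is what allows the algorithm to forget earlier views.

> **Input:** the weights and the projections $R[W]$, $W\in\mathcal V^5$.
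>
> 1. Compute the $W$-blocks for all $W\in\mathcal V^3$.
> 2. Solve the positions with $|C|=1$ directly from the input.
> 3. For $2\lfloor\log_2 n\rfloor+2$ rounds, solve every unsolved position that is ready at the start of the round.
> 4. If all positions $(\emptyset,C)$ are solved, output $\prod_C Z(R_\emptyset^C)$. Otherwise output `FAIL`.

A ready position is solved in three steps, using the notation above. If a subroutine fails, the algorithm outputs `FAIL`.

**Conditioning.** Fix $t'\in R[W']$ and a $W'$-block $K\subseteq C$. The summary of $R''=R^{C''}_{t'[W'']}$ is stored. Let $m''$ denote masses in $R''$, and put $s=t'[W'\cap C'']$. By Lemma 3.4(b), $R^{C''}_{t'}=R''|s$. Hence, for views $u,u'$, a tuple $e$ on $(u\cup u')\cap K$ has probability

$$m''(s\cup e)/m''(s)$$

in $R^K_{t'}$. We obtain these masses by applying Lemma 4.2 to $R''$ and the set $(W'\cup u\cup u')\cap C''$. The required projection of $R''$ is extracted from $R[W'\cup u\cup u']$, which is part of the input.

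**Normalization.** Lemma 4.4 gives $Z(R^K_{t'})$. Multiplying the probabilities by it gives the summary of $R^K_{t'}$.

**Summation.** Fix $t\in R[W]$. For each $z\in R_t^C[w\cap C]$, choose one tuple $t_z\in R[W']$ extending $t\cup z$. By Lemma 3.4(b), $R_t^C|z=R^C_{t_z}$. This relation is the product of the factors $R^K_{t_z}$ over the $W'$-blocks $K\subseteq C$. So a tuple $e$ on $(u\cup u')\cap C$ has mass

$$\sum_z\ \prod_{K\subseteq C}\bigl(\text{mass of } e[K] \text{ in } R^K_{t_z}\bigr)$$

in $R_t^C$. All terms have been computed.

**Proposition 4.5.** *`Compute-Count` computes $Z(R)$ safely in polynomial time.*

*Proof.* There are polynomially many positions, tuples and subroutine calls. By Lemma 3.4(c), every call concerns a relation defined by its views. Hence every stored number is a correct mass. In particular it has polynomial bit length, and any numerical output is correct.

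Suppose that $R$ is decomposable with tree $T$. By Lemma 3.4(c), no subroutine fails. It remains to show that the positions $(\emptyset,C)$ are solved in time.

For a fragment $F$, let $A(F)$ be the set of variables whose topmost node lies in $F$. If $i$ is the top node of $F$, then $A(F)$ is $A_i$ minus the sets $A_j$ of the neighbors $j$ below $F$. The sets $S_i$ and $S_j$ lie in $W(F)$, so $A(F)$ is a $W(F)$-set.

We claim that after $\mathrm{ht}(F)$ rounds every position $(W(F),C)$ with $C\subseteq A(F)$ is solved. Let $c$ be the pivot of $F$, and put $W'=W(F)\cup w_c$. The set $A(F)$ is the disjoint union of a subset of $w_c$ and the sets $A(F')$, for the components $F'$ of $F-c$. All these are $W'$-sets, since $W(F')\subseteq W'$.

Consider a $W'$-block $K\subseteq C$. If $K\subseteq w_c$, then $K$ is a singleton and $(w_c,K)$ was solved initially. Otherwise $K$ lies in a $W(F')$-block inside some $A(F')$. By induction, that position is solved after $\mathrm{ht}(F)-1$ rounds. So $(W(F),C)$ is ready by then, which proves the claim.

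Finally take $F=T$, for which $W(F)=\emptyset$ and $A(F)=X$, and apply Lemma 3.7. ∎

### 4.4 Certified Projections and the Main Theorem

We now return to a view system, whose join $R$ may be empty, and compute the input of `Compute-Count`. Ordinary pairwise consistency would suffice here. The following variant needs only logarithmically many rounds, which will matter in Section 5.

For $W\in\mathcal V^3$, let $\rho_W$ initially contain the assignments $t$ on $W$ with $t[u]\in r_u$ for all views $u\subseteq W$. In one round, simultaneously delete from every $\rho_W$ each tuple that, for some $W'\in\mathcal V^3$, is compatible with no tuple of $\rho_{W'}$. The *consistency test* accepts if $\rho_\emptyset$ is nonempty after $4\lfloor\log_2 n\rfloor+4$ rounds.

**Lemma 4.6.** *The test accepts if $R\neq\emptyset$. If a lossless tree exists, it accepts only if $R\ne\emptyset$.*

*Proof.* Restrictions of a member of $R$ are never deleted, which proves the first assertion.

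For the second, we prove the following by induction on $\mathrm{ht}(F)$. If $t\in\rho_{W(F)}$ survives $2\,\mathrm{ht}(F)$ rounds, then some assignment on $\bigcup_{i\in F}B_i$ satisfies (1) for all $i\in F$, and agrees with $t$ on $B_i\cap B_j$ for every tree edge $ij$ leaving $F$.

Let $c$ be the pivot. Some extension $t'$ of $t$ to $W(F)\cup w_c$ survives $2\,\mathrm{ht}(F)-1\ge1$ rounds. It is compatible with a tuple of every view, so $t'[B_c]$ satisfies (1) at $c$. For each component $F'$ of $F-c$, the restriction $t'[W(F')]$ survives $2\,\mathrm{ht}(F)-2$ rounds. Induction gives an assignment for $F'$. By the connectedness condition, these assignments and $t'[B_c]$ are pairwise compatible. Their union is as required.

For $F=T$, losslessness shows that the resulting assignment is in $R$. ∎

To test whether $R|s\neq\emptyset$, first remove all view tuples incompatible with $s$. The join becomes $R|s$, and a lossless tree remains lossless.

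**Theorem 4.7.** *There is a deterministic polynomial-time algorithm that, given a view system with join $R$ and positive integer weights $\lambda_v(a)$, either outputs $Z(R)$ or correctly reports that no lossless tree exists.*

*Proof.* For each $W\in\mathcal V^5$, list the join of at most five views with union $W$. For every tuple $s$ in this list, test whether $R|s\neq\emptyset$. A rejection is always correct.

If $s$ is accepted, extend it one variable at a time, each time by a value that the test accepts, and check that the final assignment is in $R$. If no value is accepted at some step, or the check fails, then there is no lossless tree by Lemma 4.6.

Otherwise all projections $R[W]$ are known exactly. Output 0 if $R$ is empty, and run `Compute-Count` if it is not. A failure shows that $R$ is not decomposable, so no lossless tree exists. ∎

By Example 3.2, the theorem computes $|R|$ from the projections $R[w]$ of any decomposable relation. We now derive the result for weights on constraints.

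**Theorem 4.8.** *There is a deterministic polynomial-time algorithm that, given a CSP instance, rational weights $f_C$ written in binary, and a legal view system, either outputs*

$$Z=\sum_{x\in\mathrm{Sol}}\prod_C f_C(x[S_C])$$

*or correctly reports that no tree projection exists.*

*Proof.* After clearing denominators, we may assume that the weights are integers. Put $M=1+2\prod_C\sum_t|f_C(t)|$, so that $M>2|Z|$. Replace each weight by the congruent number in $\{1,\dots,M\}$. The new sum is congruent to $Z$ modulo $M$, and hence determines it.

For every constraint $C$, introduce a variable $y_C$ whose values are the assignments allowed by $C$. Give it the modified weights $f_C$, and give the old variables weight 1. Add $y_C$ to every view containing $S_C$. In a tuple $t$ of such a view its value is $t[S_C]$, and $t$ is discarded if this value is not allowed. The new join is in weight-preserving bijection with $\mathrm{Sol}$.

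Given a tree projection, add $y_C$ to every bag containing $S_C$. These bags form a nonempty subtree, so the result is a tree over the new views. Each extended base view lies in an extended bag. Thus (1) forces the old variables to form a solution and the new ones to take the corresponding values. The tree is lossless, and Theorem 4.7 applies. ∎

### 4.5 Consequences

**Corollary 4.9.** *Given a CSP instance and a legal view system, each of the following tasks has a polynomial-time algorithm that either performs it or correctly reports that no tree projection exists.*

(a) *For nonnegative rational weights with $Z>0$, compute the probability of a partial assignment.*

(b) *For a given order of the variables and values, and $j$ in binary, output the lexicographically $j$-th solution, if any.*

(c) *For an objective $\sum_C f_C(x[S_C])$ with integer weights written in unary, count the solutions of each value, and output the $j$-th best solution, if any, with ties broken lexicographically.*

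*Proof.* A partial assignment is imposed by giving weight zero to the constraint tuples incompatible with it. This proves (a). For (b), choose the values one variable at a time, using the numbers of solutions that extend each prefix.

For (c), shift the weights to be nonnegative and choose $M>|\mathrm{Sol}|$. Apply Theorem 4.8 with weights $M^{f_C(t)}$. The digits of the result in base $M$ are the required counts. They identify the value of the $j$-th best solution, and we proceed as in (b) among the solutions of that value. ∎

Part (a) also gives exact sampling in expected polynomial time. Part (c) removes the parameter from the optimization results of [18] in the case of sums with unary weights. It reaches the $j$-th solution without listing the earlier ones. With binary weights, counting the solutions of a given value is already #P-hard for unary constraints, as it includes counting subset sums.

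We next consider a set $O$ of output variables. Regard the instance as a conjunction $\Phi$ of atoms over a database. Let $\Phi'$ be a subformula such that some homomorphism from $\Phi$ to $\Phi'$ fixes $O$ pointwise. For example, $\Phi'$ may be a core relative to $O$, or $\Phi$ itself.

Group the non-output variables of $\Phi'$ into connected components, two variables being adjacent if they share an atom. Following [15, 20], the *frontier* of a component is the set of output variables that share an atom with it.

**Theorem 4.10.** *Given $\Phi$, its database, $O$, and a legal view system, $|\mathrm{Sol}[O]|$ can be computed in polynomial time under the following promise: for some $\Phi'$ as above, the hypergraph of the scopes and frontiers of $\Phi'$ has a tree decomposition whose bags lie inside views. Neither $\Phi'$ nor the decomposition is given.*

*Proof.* The formulas $\Phi$ and $\Phi'$ have the same answers on $O$. Enforce pairwise consistency on the views. This preserves legality, and we return 0 if a view becomes empty.

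Let $B_i\subseteq w_i$ be the promised bags. By consistency, every tuple of $r_{w_i}[B_i]$ extends along the tree to an assignment lying in all the relations $r_{w_j}[B_j]$. Consistency with the base views makes this assignment a solution of $\Phi'$. In particular, the answer is 1 if $O=\emptyset$.

Otherwise form the view system on $O$ with relations $r_w[w\cap O]$. Its join contains $\mathrm{Sol}[O]$. Conversely, let $x$ be an assignment on $O$ with $x[B_i\cap O]\in r_{w_i}[B_i\cap O]$ for all $i$. It satisfies the atoms of $\Phi'$ that lie within $O$. Each frontier lies in a bag, so some solution of $\Phi'$ agrees with $x$ on it. Taking the values of each component from the corresponding solution extends $x$ to a solution of $\Phi'$.

Thus the new join is $\mathrm{Sol}[O]$, and the bags $B_i\cap O$ form a lossless tree. Apply Theorem 4.7. ∎

Unlike Theorem 4.8, this algorithm is not claimed to detect a violation of its promise.

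### 4.6 Hardness of Approximate Decompositions

A *fractional cover* of a bag gives nonnegative weights to the views so that every variable of the bag receives total weight at least 1. Bags with covers of bounded total weight have polynomially many consistent assignments [23]. An algorithm that found such a decomposition would therefore give another route to counting. The following result, proved in the Appendix, excludes this unless P = NP.

**Theorem 4.11.** *For every fixed integer $k\geq1$, given a hypergraph and a family of view scopes that includes its hyperedges, it is NP-hard to distinguish the following cases:*

1. *there is a tree projection;*
2. *every tree decomposition of the hypergraph has a bag with no fractional cover by the views of total weight at most $k$.*

## 5 Parallel Algorithms

We use the standard class NC of problems solvable in deterministic polylogarithmic time with polynomially many processors. Costs are measured in bit operations, and rational outputs need not be in lowest terms.

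The following operations are in NC: sorting; connected components; iterated integer sums and products, division, and Chinese remaindering [6]; and ranks, bases and solutions of linear systems over $\mathbb Q$ and $\mathbb F_p$ [9, 29]. The logarithms and the exponential in Lemma 4.4 can be evaluated to polynomially many bits with these operations, by range reduction and truncated power series.

**Theorem 5.1.** *Under the promise that a tree projection exists, the sum $Z$ of Theorem 4.8 can be computed in NC. The same holds for $Z(R)$ in Theorem 4.7, under the promise that a lossless tree exists. In neither case is the tree given.*

*Proof.* The reduction in Theorem 4.8 uses only integer arithmetic and local changes to tables. It therefore suffices to prove the second assertion.

Under the promise, the consistency test is exact, so the sequential certification in Theorem 4.7 is omitted. All candidate tuples are tested simultaneously. Each test takes $O(\log n)$ rounds of comparisons between pairs of tuples.

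Next consider the subroutines. Lemma 3.5 inspects all pairs of tuples independently, and then computes connected components.

In Lemma 4.2, the number of leaves below a trie node is the number of tuples with a given prefix. Hence all assignments $\alpha_t$ are found in parallel. Their masses are computed independently, and one linear system is solved.

Each resulting call to Lemma 4.1 has $\ell$ logarithmic in the input size. All primes are handled simultaneously, as are all $\beta$ of the same size. The spaces for one size are obtained from the earlier ones by a constant number of stages of linear algebra, with a basis retained for each space. There are $\ell$ sizes.

Lemma 4.4 solves one rational system per view and evaluates one numerical expression. Thus all subroutines are in NC.

Finally, `Compute-Count` has $O(\log n)$ rounds. Within a round, all positions, tuples and blocks are treated in parallel, first for conditioning, then for normalization, and then for summation. ∎

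## 6 Further Related Work

**Algorithms without Decompositions.** Local consistency on views was studied in [17, 32], and its power was characterized in [21]. Chen and Dalmau [12] decided instances of bounded generalized hypertree width without a decomposition. For valued CSPs of bounded arity, linear programming plays a similar role [10]. The closest work is [18], from which we take the input model and the promise-free requirement. It handles general ordered aggregation operators, which are outside the scope of this paper.

**Counting Query Answers.** Durand and Mengel [15] introduced quantified star size, and Chen and Mengel [13] classified query classes of bounded arity. Greco and Scarcello [20] combined cores and frontiers in the condition on which Theorem 4.10 is based. Their general method has a preprocessing phase that is fixed-parameter tractable in the query. Theorem 4.10 needs no such phase, for arbitrary legal views.

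**Finding Decompositions.** A decomposition in a suitable normal form can be found efficiently when its bags are drawn from an explicit list; see [26] and the references there. With views, every subset of a view is a candidate bag. The approximations for hypertree widths [3, 28] use the fact that each covering hyperedge must itself lie in a bag. Views need not have this property, and Theorem 4.11 shows that the difference matters.

**Techniques.** Blocks form the dependency basis of relational theory [7, 16]. Product decompositions of explicit relations are computed in [30]. Inferring independence from small marginals is also used in learning junction trees of bounded width [11].

The entropy identity for a known join tree is due to Lee [27]; see also [25]. Linear combinations of local entropies underlie region-based approximations [34]. Lemma 4.4 finds an exact combination without knowing the tree.

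Propagating affine hulls goes back to Karr [24]. The short assignments of Lemma 4.2 are related to the low-degree monomial bases used in the study of shattering [4]. The rule for ready positions is a form of the non-monotone marshals game [2].

## 7 Conclusion

The existence of a tree projection suffices for exact weighted counting in polynomial time, and in NC. This holds although no decomposition of bounded fractional width over the views can be found in polynomial time, unless P = NP.

The polynomial obtained here has a large degree, and we have not tried to reduce it. The algorithm also relies on subtraction and division. We leave open whether sums of products over an arbitrary commutative semiring can be evaluated in polynomial time under the same promise.

## Appendix A. Proof of Theorem 4.11

Put $q=4k$. A Label Cover instance is a bipartite graph, an alphabet $\Sigma$, and a set of allowed pairs of labels for each edge. By [5, 31], for every $\varepsilon>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies less than an $\varepsilon$ fraction of the edges.

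Take $\varepsilon=1/q^2$. In a negative instance, for any lists $L_j$ of at most $q$ labels, some edge $jj'$ has no allowed pair in $L_j\times L_{j'}$. Otherwise random labels from the lists would satisfy at least a $1/q^2$ fraction of the edges in expectation.

We describe a construction that preserves the existence of a tree projection in the positive case, and increases a lower bound on the width in the negative case. We then iterate it.

### A.1 Placements and Layouts

Let $\Gamma$ be a graph, whose vertices we call *points*, and let $\mathcal W$ be a family of sets of edges of $\Gamma$. Write $\delta(y)$ for the set of edges incident with a point $y$. The associated hypergraph has the edges of $\Gamma$ as variables and the sets $\delta(y)$ as hyperedges. Its views are the sets $\delta(y)$ and $w\cup\delta(y)$, for $w\in\mathcal W$.

A *placement* maps the points to nodes of a tree. The bag of a node consists of the edges $yz$ such that the node lies on the path between the images of $y$ and $z$. The placement is *good* if every bag is contained in some $w\cup\delta(y)$. A good placement is a tree projection.

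A *layout* is a tree of maximum degree three in which the points occupy distinct leaves. Other leaves are permitted. Every tree edge determines a cut of $\Gamma$.

The *cost* of a cut is the least total weight of a function $\gamma:\mathcal W\to\mathbb R_{\ge0}$ with the following property. For some *exceptional* set $E$ of at most $q$ points, every crossing edge $e$ with no end in $E$ satisfies $\sum_{w\ni e}\gamma(w)\ge1$. The *width* of $(\Gamma,\mathcal W)$ is the minimum, over layouts, of the largest cost of a cut.

**Lemma A.1.** *If the associated hypergraph has a tree decomposition whose bags have fractional covers of weight at most $k$, then the width is at most $2k$.*

*Proof.* Attach a leaf for each point $y$ to a bag containing $\delta(y)$. Reduce degrees by duplicating bags. In the resulting layout, the edges crossing any cut lie in a single bag, by connectedness.

Take a cover of that bag of weight at most $k$, and fix one representation of each view. Let $\gamma(w)$ be the total weight of the views represented using $w$, and let $\sigma(y)$ be the total weight of those represented using $\delta(y)$. The set $E=\{y:\sigma(y)\ge1/4\}$ has at most $q$ points. Every crossing edge with no end in $E$ receives at least $1/2$ from $\gamma$. So $2\gamma$ shows that the cost is at most $2k$. ∎

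### A.2 The Amplification Step

Given $(\Gamma,\mathcal W)$, we construct $(\Gamma',\mathcal W')$. Start with a disjoint copy $\Gamma^j$ for each Label Cover vertex $j$. Then make every possible choice of:

- a Label Cover edge $jj'$;
- sets $L,L'\subseteq\Sigma$, possibly empty, such that $L\times L'$ contains no pair allowed for $jj'$;
- points $y$ of $\Gamma^j$ and $y'$ of $\Gamma^{j'}$.

For each choice, add $2q+1$ paths from $y$ to $y'$, with new and distinct inner points. The first and last edges of each path are unmarked. Between them there is one edge for each of the following marks, in this order of groups:

$$(j,a)\text{ for }a\notin L;\qquad (j',a)\text{ for }a\in L';\qquad (j,a)\text{ for }a\in L;\qquad (j',a)\text{ for }a\notin L'.$$

Let $\Pi$ be the set of all path edges, and let $\Pi_{j,a}$ be the set of those marked $(j,a)$. The family $\mathcal W'$ consists of $\Pi$ and all sets $w^j\cup\Pi_{j,a}$, where $w^j$ is the copy in $\Gamma^j$ of $w\in\mathcal W$.

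**Lemma A.2.** *If the Label Cover instance is satisfiable and $(\Gamma,\mathcal W)$ has a good placement, then so does $(\Gamma',\mathcal W')$.*

*Proof.* Let $(a_j)$ be a satisfying labeling. Take a copy of the placement for every $\Gamma^j$, and join a new root to one node of each copy. Move each point of $\Gamma^j$ to its own new leaf, attached to the node where it was placed.

On every added path from $y$ to $y'$, the edge marked $(j,a_j)$ precedes the edge marked $(j',a_{j'})$. The opposite order would require $a_j\in L$ and $a_{j'}\in L'$, which is impossible. Place the inner points before the first of these edges at the leaf of $y$. Place those after the second at the leaf of $y'$, and place the others at the root.

The bag of the root lies in $\Pi$. The bag of the leaf of $y$ lies in $\Pi\cup\delta(y)$. An old node of the $j$-th copy keeps its old bag and gains only edges of $\Pi_{j,a_j}$. Hence the placement is good. ∎

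**Lemma A.3.** *If the Label Cover instance is negative and $(\Gamma,\mathcal W)$ has width at least $c$, where $1\le c\le2k$, then $(\Gamma',\mathcal W')$ has width at least $c+1/2$.*

*Proof.* Suppose that every cut of some layout of $\Gamma'$ costs less than $c+1/2$. This tree is also a layout of each $\Gamma^j$. So it has an edge $e_j$ whose cut, restricted to $\Gamma^j$, costs at least $c$. Let $\gamma_j$ and $E_j$ witness that the cut of $e_j$ in $\Gamma'$ costs less than $c+1/2$.

Only the sets $w^j\cup\Pi_{j,a}$ contain edges of $\Gamma^j$. They therefore carry weight at least $c$ under $\gamma_j$, and all other sets together carry less than $1/2$.

Let $L_j$ consist of the labels $a$ for which the sets $w^j\cup\Pi_{j,a}$ together carry more than $1/2$. Then $|L_j|<2c+1$, so $|L_j|\le q$. Moreover, a path edge receives weight at least 1 from $\gamma_j$ only if it is marked $(j,a)$ with $a\in L_j$.

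Choose a Label Cover edge $jj'$ with no allowed pair in $L_j\times L_{j'}$. Since $e_j$ and $e_{j'}$ are edges of one tree, their cuts have disjoint sides $K$ and $K'$. If the two edges coincide, take opposite sides.

The side $K$ contains a point $y$ of $\Gamma^j$ outside $E_j$, since otherwise the restricted cut would have cost zero. Similarly, $K'$ contains a point $y'$ of $\Gamma^{j'}$ outside $E_{j'}$. Among the $2q+1$ paths added for $L_j,L_{j'},y,y'$, one has no inner point in $E_j\cup E_{j'}$. Let $z$ be its inner point between the second and third groups of marks.

No edge of this path between $y$ and $z$ has an end in $E_j$, and each receives less than 1 from $\gamma_j$. So none of them crosses the cut of $e_j$, and $z\in K$. The same argument from $y'$, using $\gamma_{j'}$, gives $z\in K'$. This contradicts $K\cap K'=\emptyset$. ∎

### A.3 Completing the Reduction

Start with the complete graph on $3q+3$ points, and let $\mathcal W$ have one member, the set of all edges. The placement with a single node is good. Every layout has a cut with at least $q+1$ points on each side. Some edge crossing it avoids any exceptional set, so the width is at least 1.

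Apply the amplification step $4k-1$ times. Since $k$ and $\Sigma$ are fixed, this takes polynomial time.

If the Label Cover instance is satisfiable, the final instance has a tree projection by Lemma A.2. If it is negative, the final width is at least $1+(4k-1)/2>2k$ by Lemma A.3. By Lemma A.1, every tree decomposition then has a bag with no fractional cover of weight at most $k$. ∎
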